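# Spectra and eigenvector overlaps of sample covariance matrices under general linear covariance feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spectra and eigenvector overlaps of large sample covariance matrices, on arbitrary time windows, when the true covariance is itself driven by past observations. The result covers multivariate GARCH models with arbitrary non-commuting coefficient matrices, together with deterministic drift and innovations having only a finite variance, provided each single observation has a small impact. The Marčenko–Pastur equation is replaced by a forward–backward Dyson equation for operators on the space of matrices. We deduce a necessary and sufficient condition for the stationary overlap formula to hold, and show that feedback alone can create reproducible eigenvectors.

## I. Introduction

The collective behaviour of a large system, such as a stock market or a neural population, is usually read off an empirical covariance matrix. When the number of variables $N$ is comparable to the number of observations $T$, this matrix is strongly distorted by noise. For independent observations the distortion is well understood, both for eigenvalues [1] and for eigenvectors [2].

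Bun, Bouchaud and Potters [3] turned this knowledge into a test of stationarity, by computing the overlap between the eigenvectors measured on two disjoint periods. Riabov, Tikhonov and Bouchaud [4] extended the computation to intersecting periods. They found that stock returns depart clearly from the prediction, and warned that heavy tails can imitate such a departure. Both works describe the null hypothesis only. To interpret a departure, one needs the overlaps in a world where the covariance does move.

The standard description of such a world is multivariate GARCH, in which each observation feeds back into the covariance of later ones. The main examples are the BEKK model [5] and the DCC model [6]. They are combined in practice with random matrix cleaning [7], although their observations are neither independent [8, 9] nor a linear process [10]. The observations are uncorrelated in time, so the matrix Dyson equation [11], whose self-energy sees only second moments, simply returns the Marčenko–Pastur law.

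The closest earlier work is by Ding and Zheng [12], who showed that this answer can be wrong. For the Gaussian BEKK model with *scalar* coefficients, they gave a condition under which the Marčenko–Pastur law survives, and proved that the expected second spectral moment is larger otherwise. They did not derive an equation for the spectrum. The scalar Gaussian model is in fact special: it is an autoregression with random scalar coefficients [13], so its data matrix factorizes into a spatial and a temporal part. No such factorization is available for matrix coefficients.

Here we solve the general case. We obtain a deterministic equivalent for the resolvent (Theorem 1) and for the overlaps of any two windows (Theorem 2), in the simultaneous presence of feedback, drift and heavy tails. We then identify exactly which feedbacks the overlaps can see (Theorem 3). The proof uses no local law. Without feedback it gives a direct derivation of the formula of [4], of the kind sought there, under a second moment assumption.

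## II. Model

We write $\tau=N^{-1}\operatorname{Tr}$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. "Positive" means positive semidefinite, and $\preceq$ is the corresponding order. A *completely positive* (CP) map is a map $P(X)=\sum_jV_jXV_j^\top$. We call the real matrices $V_j$ its coefficients, and set
$$P^*(D):=\sum_jV_j^\top DV_j,\qquad |P|:=\max\{\|P(I)\|,\|P^*(I)\|\}.$$

The observations $x_1,\dots,x_T\in\mathbb R^N$ are adapted to a filtration $(\mathcal F_t)$ and have the form
$$x_t=\sqrt{\sigma_t}\,y_t,\qquad y_t=S_t\zeta_t .\tag{1}$$
The entries of $\zeta_t$ are i.i.d., with a fixed law of mean $0$ and variance $1$. The common factor $\sigma_t\ge0$ has a fixed law of mean $1$; this allows Student innovations. Both are $\mathcal F_t$-measurable, and independent of each other and of $\mathcal F_{t-1}$. The $N\times N$ matrix $S_t$ is $\mathcal F_{t-1}$-measurable, so $\Sigma_t:=S_tS_t^\top$ is the conditional covariance of $x_t$. It is given, exactly or approximately, by
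$$C_t:=\Omega_t+\sum_{s<t}\Lambda_{st}(x_sx_s^\top).\tag{2}$$
The deterministic matrices $\Omega_t$ describe drift, and the deterministic CP maps $\Lambda_{st}$ describe feedback.

The response at time $t$ to a shock at time $s$, and the mean covariance, are
$$R_{tt}:=\mathrm{id},\qquad R_{st}:=\sum_{s\le u<t}\Lambda_{ut}\circ R_{su},\qquad \bar C_t:=\sum_{s\le t}R_{st}(\Omega_s).$$
We let $N\to\infty$ with $L^{-1}\le N/T\le L$, for a constant $L$, and assume:

- **(A1)** $L^{-1}\preceq\Omega_t\preceq L$.
- **(A2)** All row and column sums of the array $(|R_{st}|)$ are at most $L$, and $\max_{s<t}|R_{st}|\to0$.
- **(A3)** $(NT)^{-1}\sum_t\mathbb E\|\Sigma_t-C_t\|_1\to0$.

Assumption (A2) says that a shock has a bounded total effect, spread over many time steps. Nothing is assumed about commutation or rotational invariance.

The main example is the full BEKK model
$$C_{t+1}=\Omega_0+\mathsf Ax_tx_t^\top\mathsf A^\top+\mathsf BC_t\mathsf B^\top,\qquad\Sigma_t=C_t,\tag{3}$$
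in which $\Lambda_{st}$ has the single coefficient $\mathsf B^{t-s-1}\mathsf A$. With $\alpha=\|\mathsf A\|^2$ and $\beta=\|\mathsf B\|^2$, we have $|R_{st}|\le\alpha(\alpha+\beta)^{t-s-1}$. Hence (A2) holds if $\alpha\to0$ with $\alpha+\beta<1$ and $\alpha/(1-\alpha-\beta)$ bounded. It also holds if $T\alpha$ and $T(\alpha+\beta-1)$ are bounded above, which includes integrated models. The tolerance in (A3) accommodates DCC models with asset-specific parameters (see Step 1 of the Supplementary Material, SM).

For weights $0\le w_t,\tilde w_t\le L$, our objects of interest are
$$W:=\frac1T\sum_tw_tx_tx_t^\top,\qquad\tilde W:=\frac1T\sum_t\tilde w_tx_tx_t^\top,$$
$$\psi(z,\tilde z):=\tau\big[(W-z)^{-1}(\tilde W-\tilde z)^{-1}\big].\tag{4}$$
The function $\psi$ is the double Stieltjes transform of the overlap measure $N^{-1}\sum_{j,\ell}\langle\mathbf u_j,\tilde{\mathbf u}_\ell\rangle^2\delta_{(\lambda_j,\tilde\lambda_\ell)}$. Its values for $z,\tilde z<0$ determine this measure and its weak limits, so we work on the negative axis.

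## III. A Forward–Backward Dyson Equation

To treat several windows at once, we consider
$$H:=Z+\frac1T\sum_tA_t(x_tx_t^\top).\tag{5}$$
Here $Z$ is a deterministic $N'\times N'$ matrix with $N'\le LN$ and $L^{-1}\preceq Z\preceq L$, and the $A_t$ are deterministic CP maps with $|A_t|\le L$.

The equation lives on the space $\mathcal H$ of $N'\times N$ matrices, with scalar product $\operatorname{Tr}U^\top V$. Following Choi [14], we identify the operator $|U\rangle\langle V|$ on $\mathcal H$ with the map $X\mapsto UXV^\top$, and extend linearly. Positive operators then correspond to CP maps. Juxtaposition denotes the product of operators on $\mathcal H$, while $\circ$ denotes the composition of maps.

For symmetric $X$, let $D\otimes X$ be the operator $V\mapsto DVX$. Define $\Lambda[\cdot]$ by linear extension of $\Lambda[D\otimes X]:=D\otimes\Lambda(X)$, that is, $\Lambda[\cdot]=\mathrm{id}\otimes\Lambda$. With $\langle P,b\rangle:=\operatorname{Tr}_{\mathcal H}(Pb)$, we have for every CP map $P$
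$$\langle P,D\otimes X\rangle=\operatorname{Tr}[DP(X)],\qquad\langle P,\Lambda[h]\rangle=\langle P\circ\Lambda,h\rangle .$$

The unknowns are positive operators $a_t,b_t$ on $\mathcal H$. We put
$$\varphi_t^\sigma:=\sigma a_t(1+\sigma b_ta_t)^{-1},\qquad h_t^\sigma:=\sigma b_t(1+\sigma a_tb_t)^{-1},\tag{6}$$
and write $\varphi_t,h_t$ for their averages over the law of $\sigma$. The equation is
$$\boxed{\begin{aligned}a_t&=A_t+\sum_{u>t}\varphi_u\circ\Lambda_{tu},\\ b_t&=\frac1T\,M\otimes\Omega_t+\sum_{s<t}\Lambda_{st}[h_s],\\ M^{-1}&=Z+\frac1T\sum_t\varphi_t(\Omega_t).\end{aligned}}\tag{7}$$
The operator $a_t$ is the weight of $x_t$ once its influence on the future is included. The operator $b_t$ measures how the resolvent sees $C_t$, which has been built from the past.

**Theorem 1.** *Under (A1)–(A3), the system (7) has a unique positive solution, and*
$$\sup_{\|D\|\le1}\ \mathbb E\,\big|\tau\big[D(H^{-1}-M)\big]\big|\longrightarrow0,$$
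*the supremum being over deterministic matrices.*

For $A_t=w_t\,\mathrm{id}$ and $Z=-z$, the choice $D=I$ gives the spectrum of $W$. The choice $D=\bar C_t$ gives the functional on which eigenvalue cleaning is based [2]. When the memory is short compared with $T$, the time index can be dropped.

**Corollary.** *Suppose in addition that $\Omega_t=\Omega$, $A_t=A$ and $\Lambda_{st}=\Lambda_{t-s}$, with $\sum_{j\ge0}|R_j|\le L$ and $\sum_{j>\delta T}|\Lambda_j|\to0$ for every $\delta>0$. Put $\Lambda:=\sum_{j\ge1}\Lambda_j$. Then the system*
$$a=A+\varphi\circ\Lambda,\qquad b=\frac1TM\otimes\Omega+\Lambda[h],\qquad M^{-1}=Z+\varphi(\Omega)\tag{8}$$
*has a positive solution, and the convergence in Theorem 1 holds for any such solution.*

In this regime only the integrated feedback $\Lambda$ matters. A process started in the infinite past, with $\mathbb E|x_t|^2/N$ bounded, is covered, because the contribution of the times $s\le0$ is absorbed by (A3).

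We now explain the idea of the proof; the details are in Steps 1–6 of the SM. We start from $M^{-1}$ and reveal the observations one at a time. At time $t$ we subtract $\varphi_t(C_t)/T$ and add $a_t(x_tx_t^\top)/T$. The first and third lines of (7) make this process end exactly at $H$.

We subtract slightly less than this, and nothing at all when a certain predictable condition fails. The inverse then becomes a matrix supermartingale with small upward fluctuations. This bounds from above all the quantities appearing in (7), and shows that the condition rarely fails. Finally, the identity $\operatorname{Tr}HH^{-1}=N'$ forces the upper bounds to be equalities.

Following a resolvent along a flow that keeps it nearly constant is the method of characteristics, see e.g. [15]. The one-sided control is inspired by the barrier method of [16, 17].

## IV. Computing the Overlap

Let $(a,b,M)$ solve (7) for $A_t=w_t\,\mathrm{id}$ and $Z=-z$. Let $(\tilde a,\tilde b,\tilde M)$ be the solution for $\tilde w$ and $\tilde z$. Put $F_t:=(1+\sigma a_tb_t)^{-1}$, and likewise $\tilde F_t$. Consider the linear system
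$$\begin{aligned}
\dot\varphi_t&=\mathbb E_\sigma\big[\sigma F_t\dot a_t\tilde F_t^\top-\varphi_t^\sigma\dot b_t\tilde\varphi_t^\sigma\big],&\dot a_t&=\sum_{u>t}\dot\varphi_u\circ\Lambda_{tu},\\
\dot h_t&=\mathbb E_\sigma\big[\sigma F_t^\top\dot b_t\tilde F_t-h_t^\sigma\dot a_t\tilde h_t^\sigma\big],&\dot b_t&=\frac1T\Pi\otimes\Omega_t+\sum_{s<t}\Lambda_{st}[\dot h_s],\\
\Pi&=M\Big(I-\frac1T\sum_t\dot\varphi_t(\Omega_t)\Big)\tilde M .
\end{aligned}\tag{9}$$

**Theorem 2.** *Under (A1)–(A3), for fixed $z,\tilde z<0$ the system (9) has a unique solution, and*
$$\boxed{\ \mathbb E\,\big|\psi(z,\tilde z)-\tau[\Pi]\big|\longrightarrow0.\ }\tag{10}$$

As a check, take $\Lambda=0$, $\Omega_t=C$, and two flat windows of lengths $T_1,T_2$ sharing $T_B$ observations. Put $g=(N/T_1)\tau[CM]$ and $\tilde g=(N/T_2)\tau[C\tilde M]$. Then $M=(\phi C-z)^{-1}$ with $\phi=\mathbb E[\sigma/(1+\sigma g)]$, and $\dot a_t=0$. The system (9) becomes $\Pi=M(I+\varrho\,\tau[\Pi C]\,C)\tilde M$, whence
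$$\tau[\Pi]=\tau[M\tilde M]+\frac{\varrho\,\tau[MC\tilde M]^2}{1-\varrho\,\tau[MC\tilde MC]},\qquad\varrho:=\frac{NT_B}{T_1T_2}\,\mathbb E\frac{\sigma^2}{(1+\sigma g)(1+\sigma\tilde g)}.\tag{11}$$
For $\sigma\equiv1$ this is the result of [4]. So heavy tails in the independent entries of $\zeta_t$ leave that result unchanged, whereas a random common factor changes it at leading order.

We can now say when feedback is visible. Let $\|\cdot\|_{\mathcal H}$ be the operator norm on $\mathcal H$, here with $N'=N$, and let $B_{st,j}$ be the coefficients of $\Lambda_{st}$. Define the *coherence* of the feedback by
$$\chi_N:=\frac1{NT}\sum_s\Big\|\sum_{t>s}\Lambda_{st}\Big\|_{\mathcal H}=\frac1T\sum_s\ \max_{\tau[U^\top U]=1}\ \sum_{t>s}\sum_j\tau[U^\top B_{st,j}]^2.\tag{12}$$
It measures how much of the effect of a shock passes through one and the same matrix $U$.

**Theorem 3.** *Assume (A1)–(A3), $\sigma\equiv1$, and $\bar C_t=C$ for all $t$. The following are equivalent.*

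1. *$\chi_N\to0$.*
2. *For $w_t\equiv1$ and all $z<0$, the difference between $\tau[(W-z)^{-1}]$ and its Marčenko–Pastur value for the population $C$ tends to zero in probability.*
3. *For all weights $w,\tilde w$ and all $z,\tilde z<0$, both $\tau[(W-z)^{-1}]$ and $\psi(z,\tilde z)$ have the same asymptotic behaviour as for independent $\mathcal N(0,C)$ observations.*

Theorems 2 and 3 are proved in Steps 7 and 8 of the SM.

## V. Examples & Conclusion

We take $\sigma\equiv1$ in this section.

*Invisible feedback.* If each asset feeds back only into its own variance, the coefficients are multiples of the matrices $e_ie_i^\top$, and $\chi_N=O(1/N)$. The null formula then holds.

A less obvious case is the Gaussian model
$$C_{t+1}=(1-\alpha-\beta)I+U(\alpha x_tx_t^\top+\beta C_t)U^\top,\qquad C_1=I,$$
with $U$ orthogonal, $\alpha\to0$, $\alpha T\ge1$ and $\alpha/(1-\beta)\to n\in(0,1)$. The law of the spectrum of $C_t$ does not depend on $U$, as one sees by replacing $x_t$ with $U^{-t}x_t$. For $U=I$ the coherence stays bounded below, and the Marčenko–Pastur law fails. For $U$ the cyclic shift, $\chi_N\le\alpha(1+T/N)\to0$, and all spectra and overlaps are those of a stationary world. Detectability by overlaps is therefore not governed by the size of the covariance fluctuations.

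*Sectors.* Suppose that the coefficients, $\Omega_t$ and $Z$ lie in a common algebra closed under transposition. Then $a_t$ is supported on that algebra, only the compression of $b_t$ to it matters, and the equations close there.

For instance, let $P_1,\dots,P_p$ project on groups of assets of relative sizes $\pi_i$. Take $\mathsf A=\sum_i\alpha_iP_i$ and $\mathsf B=\sum_i\beta_iP_i$ in (3), with unconditional covariance $I$. Put $n_{ij}=\alpha_i\alpha_j/(1-\beta_i\beta_j)$ and $q=N/T$. Then $M=\sum_im_iP_i$, and (8) becomes an algebraic system for $p\times p$ matrices:
$$\begin{aligned}a_{ij}&=1+n_{ij}\varphi_{ij},&\varphi&=a(1+ba)^{-1},\\ b_{ij}&=q\pi_i(1-n_{ii})m_i\delta_{ij}+n_{ij}h_{ij},&h&=b(1+ab)^{-1},\\ m_i^{-1}&=(1-n_{ii})\varphi_{ii}-z .\end{aligned}\tag{13}$$

*Reproducible eigenvectors without correlations.* Take two equal sectors, with $n_{11}=n\in(0,1)$ and $\alpha_2=0$. Expanding (13) at large $|z|$ gives
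$$m_1-m_2=\frac q{2|z|^3}\Big(\frac1{(1-n)^2}-1\Big)+O(z^{-4}).$$
Now consider two disjoint windows, both long compared with the memory. By (A3) we may delete the feedback across a date that separates them. Then (9) gives $\Pi=M\tilde M$, so that
$$\tau[\Pi]-\tau[M]\,\tau[\tilde M]=\tfrac14(m_1-m_2)(\tilde m_1-\tilde m_2)+o(1).\tag{14}$$
The overlap measure is thus not a product measure. Sample eigenvectors are partly reproduced from one period to the next, although the unconditional covariance is the identity. A non-trivial overlap between distant periods is therefore not evidence of structure in that covariance.

Our results are macroscopic. They do not describe individual eigenvectors or outliers, and (A1) excludes a market mode of order $N$. They also leave out feedback in which single shocks keep an impact of order one as $N\to\infty$. A local law for (7), and a comparison of (10) with the data of [4], are natural next steps.

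## Supplementary Material

Constants $c$ depend only on $L$ and on the laws of the innovations, and $\omega(K)$ denotes a function tending to $0$ as $K\to\infty$. The symbol $\varepsilon_t$ stands for deterministic non-negative numbers with $T^{-1}\sum_t\varepsilon_t\to0$. They may change from line to line, but never depend on the test matrices or test maps. By (A2), $\sum_s|R_{st}|\varepsilon_s$ is again of this type. So is any quantity bounded, for every $K$, by $c_K\varepsilon_t+\omega(K)(1+\varepsilon_t)$.

On symmetric matrices, a CP map $P$ has norm at most $|P|$ for each of $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The last case follows from $P(X)^2\preceq\|P(I)\|\,P(X^2)$. Note also that $|\Lambda_{st}|\le|R_{st}|$, and that
$$\bar C_t=\Omega_t+\sum_{s<t}\Lambda_{st}(\bar C_s),\qquad\Omega_t\preceq\bar C_t\preceq L^2 .$$

### Step 1. Bounding the process

The variables
$$\xi=\sigma\,\zeta^\top X\zeta,\qquad X\succeq0,\quad\operatorname{Tr}X=1,\tag{15}$$
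have mean one and form a uniformly integrable family. To see this, split each entry of $\zeta$ into a bounded centred part and a centred part of small variance. This shows that the $(v\cdot\zeta)^2$, $|v|=1$, are uniformly integrable. Convex combinations and multiplication by the independent factor $\sigma$ preserve this property. The same splitting gives, for symmetric $X$,
$$\mathbb E|\zeta^\top X\zeta-\operatorname{Tr}X|\le c_K\|X\|_F+\omega(K)\|X\|_1.\tag{16}$$

We shall use the following law of large numbers. If the $\xi_s$ are adapted and uniformly integrable, and the $c_s$ are deterministic with $\sum|c_s|\le c$ and $\max|c_s|\to0$, then
$$\mathbb E\Big|\sum_sc_s\big(\xi_s-\mathbb E[\xi_s|\mathcal F_{s-1}]\big)\Big|\to0.\tag{17}$$
Indeed, truncating at level $K$ bounds the left side by $K(\sum c_s^2)^{1/2}+\omega(K)$.

**Lemma 1.**

- (a) $\|\mathbb E\Sigma_t-\bar C_t\|_1\le N\varepsilon_t$.
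- (b) $\mathbb E|\tau[\Sigma_t-\bar C_t]|\le\varepsilon_t$.
- (c) $\mathbb E\|\Sigma_t\|_F\le N\varepsilon_t$.
- (d) $\mathbb E|y_t^\top Xy_t-\operatorname{Tr}XC_t|\le N\varepsilon_t$ *for all symmetric $\mathcal F_{t-1}$-measurable $X$ with $\|X\|\le1$.*

*Proof.* Iterating (2) gives
$$C_t-\bar C_t=\sum_{s<t}R_{st}(x_sx_s^\top-\Sigma_s)+\sum_{s<t}R_{st}(\Sigma_s-C_s).\tag{18}$$
The first sum has mean zero, so (a) follows from (A3).

For (b), let $D\succeq0$ be deterministic and put $e_t(D):=\mathbb E|\tau[D(\Sigma_t-\bar C_t)]|$. By (a), the bound
$$e_t(D)\le k\,\tau[D\bar C_t]+\varepsilon_t\|D\|\quad\text{for all }t,D\tag{19}$$
holds with $k=2$. Put $D_s=\Lambda_{st}^*(D)$ and write $x_s^\top D_sx_s=\xi_s\operatorname{Tr}D_s\Sigma_s$, where $\xi_s$ is conditionally of the form (15). Then
$$\tau[D(C_t-\bar C_t)]=\sum_{s<t}\xi_s\,\tau[D_s(\Sigma_s-\bar C_s)]+\sum_{s<t}(\xi_s-1)\,\tau[D_s\bar C_s].$$
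By (17) and (A3), $e_t(D)\le\sum_se_s(D_s)+\varepsilon_t\|D\|$. Moreover,
$$\sum_s\tau[D_s\bar C_s]=\tau[D(\bar C_t-\Omega_t)]\le(1-L^{-3})\,\tau[D\bar C_t].$$
So (19) with $k$ implies (19) with $(1-L^{-3})k$. It therefore holds for every $k>0$, which proves (b).

By (b) and the uniform integrability of (15),
$$\mathbb E\big[|x_s|^2\,1\{|x_s|^2>KN\}\big]\le N(\omega(K)+\varepsilon_s).$$
Truncate $x_sx_s^\top$ at $|x_s|^2\le KN$ in the first sum of (18), and recentre. The truncated terms are orthogonal for the Frobenius product, so their sum has mean square at most $K^2N^2\sum_{s<t}|R_{st}|^2=o(N^2)$. The remainder has mean norm at most $N(\omega(K)+\varepsilon_t)$. This proves (c).

Finally, (d) follows from (16) applied to $S_t^\top XS_t$, whose Frobenius and trace norms are at most $\|\Sigma_t\|_F$ and $\operatorname{Tr}\Sigma_t$. ∎

We also check (A3) for DCC. There $\Lambda_{st}$ is the entrywise product with a positive matrix $k_{st}$, one has $(\Omega_t)_{ii}+\sum_s(k_{st})_{ii}=1$, and $\Sigma_t$ is the correlation matrix of $C_t$. Then
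$$(C_t)_{ii}-1=\sum_s(k_{st})_{ii}(x_{s,i}^2-1),$$
which tends to zero in $L^1$ by (17), uniformly in $i$ and $t$. Now (A3) follows from
$$\|\Sigma_t-C_t\|_1\le\Big(\sum_i|(C_t)_{ii}-1|\Big)^{1/2}\big(\sqrt N+\sqrt{\operatorname{Tr}C_t}\big).$$

### Step 2. Solving the Dyson equation

We use a contraction argument of Thompson type [18]; compare [19] for the usual Dyson equation.

For invertible arguments, (6) reads $\varphi^\sigma=((\sigma a)^{-1}+b)^{-1}$ and $h^\sigma=((\sigma b)^{-1}+a)^{-1}$. Thus $\varphi$ increases with $a$ and decreases with $b$, and the opposite holds for $h$. Also $\varphi\preceq a$ and $h\preceq b$. Call $X,Y$ *$\lambda$-close* if $X\preceq\lambda Y$ and $Y\preceq\lambda X$. If two pairs $(a,b)$ are $\lambda$-close, so are the corresponding $\varphi$ and $h$. These facts extend to singular $a$ by continuity.

Given $b=(b_t)$ with $0\prec b_t\preceq L\,I\otimes\bar C_t/T$, compute $a_t,\varphi_t$ backward in time from the first line of (7). Then compute $h_t$ and $M$. Let $\mathcal T(b)$ be the right side of the second line. We have
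$$a_t\preceq\bar a_t:=\sum_{u\ge t}A_u\circ R_{tu},\qquad|\bar a_t|\le L^2,\qquad c^{-1}\preceq M\preceq L .$$
Hence $\mathcal T$ preserves the above set, and $\gamma_t:=M\otimes\Omega_t/T$ satisfies $\gamma_t\succeq\mathcal T(b)_t/c$.

Suppose two inputs are $\lambda$-close. By backward induction, so are their $a_t,\varphi_t,h_t$. The common term $Z$ is at least $M^{-1}/c$, so the two matrices $M$ are $(\lambda-(\lambda-1)/c)$-close. Since $\gamma_t\succeq\mathcal T(b)_t/c$, the same holds for the two outputs, with a larger $c$.

Thus $\mathcal T$ contracts $\lambda-1$ by a fixed factor, and its iterates converge to a unique fixed point. Every positive solution of (7) satisfies $\gamma_t\preceq b_t\preceq M\otimes\bar C_t/T$, so it is this fixed point. We record the bounds
$$|a_t|\le c,\qquad\frac1{cT}\preceq\gamma_t\preceq b_t\preceq\frac cT,\qquad b_t-\gamma_t\preceq\vartheta\,b_t,\tag{20}$$
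with a constant $\vartheta<1$.

Let $V_j=V_{t,j}$ be coefficients of $a_t$, and let $g_t$ be the matrix with entries $\langle V_j|b_t|V_l\rangle$. Then $\operatorname{Tr}g_t\le c$, and
$$\varphi_t^\sigma=\sigma\sum_{j,l}\big[(1+\sigma g_t)^{-1}\big]_{jl}|V_j\rangle\langle V_l|,\qquad\varphi_t\succeq a_t/c.\tag{21}$$

By (6), $\langle\varphi_t,b_t\rangle=\langle a_t,h_t\rangle$. The first two lines of (7) therefore give $\sum_t\langle\varphi_t,\gamma_t\rangle=\sum_t\langle A_t,h_t\rangle$. Multiplying the third line by $M$ and taking the trace, we obtain the sum rule
$$\operatorname{Tr}ZM+\sum_t\langle A_t,h_t\rangle=N'.\tag{22}$$

### Step 3. Constructing the barrier

Fix $\eta\in(0,1)$ and put $\kappa:=(1-\eta)^3$. From now on $\varepsilon_t$ may depend on $\eta$. By Lemma 1(c), there is $\rho=\rho_N\to0$ with $\mathbb P(\|\Sigma_t\|>\rho T)\le\varepsilon_t$.

Set $H_0:=M^{-1}$. For an $\mathcal F_{t-1}$-measurable switch $\kappa_t\in\{0,\kappa\}$, specified below, define
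$$H_t^-:=H_{t-1}+\frac1T\varphi_t\big((\Sigma_t-C_t)_+-\kappa_t\Sigma_t\big),\qquad H_t:=H_t^-+\frac1Ta_t(x_tx_t^\top).$$
By (2), (7) and induction on $t$,
$$H_t=Z+\frac1T\sum_{s\le t}A_s(x_sx_s^\top)+\frac1T\sum_{u>t}\varphi_u\Big(\Omega_u+\sum_{s\le t}\Lambda_{su}(x_sx_s^\top)\Big)+\sum_{s\le t}E_s,\tag{23}$$
where
$$E_s:=T^{-1}\varphi_s\big((\Sigma_s-C_s)_-+(1-\kappa_s)\Sigma_s\big)\succeq0.$$
The matrix $H_t^-$ is given by (23) with $x_t$ replaced by $0$. So $H_t,H_t^-\succeq Z$ for any choice of switches, and $H_T=H+\sum_tE_t$.

Put $G_t:=H_t^{-1}$. Let $G_t^\circ$ be the inverse of $H_t^-$ computed with $\kappa_t=\kappa$. It is $\mathcal F_{t-1}$-measurable, and $(H_t^-)^{-1}\preceq G_t^\circ\preceq L$. The inequality $X^{-1}-(X+Y)^{-1}\preceq X^{-1}YX^{-1}$, valid for $X\succ0$ and $Y\succeq0$, gives
$$G_t^\circ\preceq G_{t-1}+\frac\kappa T\,G_t^\circ\varphi_t(\Sigma_t)G_t^\circ.\tag{24}$$
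The random counterparts of $b_t$ and $g_t$ are
$$\hat b_t:=\frac1T\,G_t^\circ\otimes y_ty_t^\top,\qquad(\hat g_t)_{jl}:=\langle V_j|\hat b_t|V_l\rangle .$$
We set $\kappa_t=\kappa$ if
$$\|\Sigma_t\|\le\rho T\quad\text{and}\quad\mathbb P(\hat g_t\preceq g_t+\delta\,|\,\mathcal F_{t-1})\ge1-\delta,\tag{25}$$
and $\kappa_t=0$ otherwise. The constant $\delta=\delta(\eta)>0$ is chosen in the next proof.

**Lemma 2.** *For large $N$, all $s\le t$, and every $\mathcal F_s$-measurable $Q\succeq0$,*
$$\mathbb E\big[\big(\operatorname{Tr}Q(G_t-G_s)\big)_+\,\big|\,\mathcal F_s\big]\le\sqrt\rho\,\operatorname{Tr}Q .$$

*Proof.* We may assume $\operatorname{Tr}Q=1$. Put $\mu=\rho^{-1/2}$. Since $y_+\le e^{\mu y}/\mu$, it suffices to show that $\exp(\mu\operatorname{Tr}QG_r)$, $r\ge s$, is a supermartingale. If $\kappa_r=0$, then $G_r\preceq G_{r-1}$. Suppose $\kappa_r=\kappa$, condition on $\mathcal F_{r-1}$, and set
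$$p:=T^{-1}\operatorname{Tr}\big[QG_r^\circ\varphi_r(\Sigma_r)G_r^\circ\big]\le c\rho .$$

Let $Y$ be the matrix with columns $V_jy_r/\sqrt T$, so that $\hat g_r=Y^\top G_r^\circ Y$. By the Woodbury identity,
$$G_r^\circ-G_r=\sigma_rG_r^\circ Y(1+\sigma_r\hat g_r)^{-1}Y^\top G_r^\circ\succeq0.$$
Define
$$J:=\sigma_r\operatorname{Tr}\big[QG_r^\circ Y(1+\sigma_rg_r)^{-1}Y^\top G_r^\circ\big].$$
By (21), $\mathbb EJ=p$ and $0\le J\le cp\,\xi$, with $\xi$ of the form (15). On the event $\mathcal G=\{\hat g_r\preceq g_r+\delta,\ \sigma_r\delta\le\eta\}$ we have $1+\sigma_r\hat g_r\preceq(1+\eta)(1+\sigma_rg_r)$. Together with (24), this gives
$$\operatorname{Tr}Q(G_r-G_{r-1})\le\kappa p-J',\qquad J':=(1-\eta)\,J\,1_{\mathcal G}\,1\{J\le Kp\}.$$

By (25) and Markov's inequality, the two indicators remove an event of probability at most $\delta+\delta/\eta+1/K$. By uniform integrability we can fix $\delta$ and $K$, depending on $\eta$ but not on $N$, so that $\mathbb EJ'\ge(1-\eta)^2p$. Since $\mu J'\le cK\sqrt\rho\to0$, for large $N$
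$$\mathbb Ee^{-\mu J'}\le1-(1-\eta)\mu\,\mathbb EJ'\le e^{-\mu\kappa p}.$$
This is the required supermartingale inequality. ∎

### Step 4. Proving a one-sided law

For a deterministic CP map $P$, put $\|P\|_*:=\|P^*(I)\|$ and
$$f_t(P):=\mathbb E\langle P,\hat b_t-b_t\rangle_+,\qquad f_t'(P):=\mathbb E\Big(\frac1T\operatorname{Tr}\big[G_tP(x_tx_t^\top)\big]-\langle P,h_t^{\sigma_t}\rangle\Big)_+ .$$

**Lemma 3.** $f_t(P)+f_t'(P)\le\varepsilon_t\|P\|_*$.

The proof does not use any information on how often the switch is off.

*Proof.* Consider the statements, for all $t$ and $P$,
$$f_t(P)\le k\langle P,b_t\rangle+\varepsilon_t\|P\|_*,\tag{26}$$
$$f_t'(P)\le k\langle P,h_t\rangle+\varepsilon_t\|P\|_*.\tag{27}$$
We have $f_t(P)\le LT^{-1}\operatorname{Tr}[P^*(I)\,\mathbb E\Sigma_t]$. By Lemma 1(a) and (20), statement (26) holds for some constant $k$. We show that (26) implies (27) with the same $k$, and that (27) implies (26) with $\vartheta k$. Both then hold for every $k>0$. The lemma follows, because $\langle P,h_t\rangle\le\langle P,b_t\rangle\le c\|P\|_*$.

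*From (26) to (27).* We use the variational formula for parallel sums [20]: for $X\succ0$,
$$w^\top(X+YY^\top)^{-1}w=\min_v\big\{(w-Yv)^\top X^{-1}(w-Yv)+|v|^2\big\}.\tag{28}$$
Fix $\sigma$, and let $U$ be a coefficient of $P$. Applied on $\mathcal H$, formula (28) gives
$$\langle U|h_t^\sigma|U\rangle=\sigma\langle U'|b_t|U'\rangle+|v|^2,\qquad U':=U-\sum_jv_jV_j,$$
for a deterministic vector $v$ with $|v|^2\le\sigma\langle U|b_t|U\rangle$. Let $P^\sigma$ be the CP map with coefficients $U'$. Since $\|\sum_jv_jV_j\|^2\le|a_t|\,|v|^2$,
$$\sigma\langle P^\sigma,b_t\rangle\le\langle P,h_t^\sigma\rangle,\qquad\|P^\sigma\|_*\le c(1+\sigma)\|P\|_*.\tag{29}$$

Now apply (28) to $H_t=H_t^-+a_t(x_tx_t^\top)/T$ and $w=Ux_t/\sqrt T$, using the same $v$ as a trial vector. Summing over $U$, and using $(H_t^-)^{-1}\preceq G_t^\circ$, we get
$$\frac1T\operatorname{Tr}\big[G_tP(x_tx_t^\top)\big]\le\langle P,h_t^{\sigma_t}\rangle+\sigma_t\langle P^{\sigma_t},\hat b_t-b_t\rangle .$$
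The factor $\sigma_t$ is independent of $\hat b_t$. By (26) and (29), the event $\sigma_t\le K$ contributes at most $k\langle P,h_t\rangle+c_K\varepsilon_t\|P\|_*$ to $f_t'(P)$. Since $G_t\preceq L$, the complementary event contributes at most
$$c(1+\varepsilon_t)\|P\|_*\,\mathbb E[\sigma1\{\sigma>K\}].$$
This proves (27).

*From (27) to (26).* Write $X\lesssim X'$ if $\mathbb E(X-X')_+\le\varepsilon_t\|P\|_*$. By Lemma 1(d),
$$\langle P,\hat b_t\rangle=\frac1Ty_t^\top P^*(G_t^\circ)y_t\lesssim\frac1T\operatorname{Tr}[G_t^\circ P(C_t)].$$
By (24), $G_t^\circ\preceq G_{t-1}+\min\{L,c\|\Sigma_t\|/T\}$. Lemma 1(b,c) and (A3) thus allow us to replace $G_t^\circ$ by $G_{t-1}$.

Insert (2), and put $P_s:=P\circ\Lambda_{st}$, so that $\|P_s\|_*\le|R_{st}|\,\|P\|_*$. Applying Lemma 2 to each term, with $G_0=M$, gives
$$\langle P,\hat b_t\rangle\lesssim\langle P,\gamma_t\rangle+\sum_{s<t}\frac1T\operatorname{Tr}\big[G_sP_s(x_sx_s^\top)\big].$$
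We have $0\le\langle P_s,h_s^{\sigma_s}\rangle\le c\sigma_s|R_{st}|\,\|P\|_*$. So (17) gives
$$\sum_s\langle P_s,h_s^{\sigma_s}\rangle\lesssim\sum_s\langle P_s,h_s\rangle .$$
Finally, by (7) and (20),
$$\sum_{s<t}\langle P_s,h_s\rangle\le\langle P,b_t-\gamma_t\rangle\le\vartheta\langle P,b_t\rangle.\tag{30}$$
Combining these estimates with (27),
$$f_t(P)\le\sum_sf_s'(P_s)+\varepsilon_t\|P\|_*\le\vartheta k\langle P,b_t\rangle+\varepsilon_t\|P\|_*.\qquad∎$$

### Step 5. Showing that the switch is rarely off

The matrices $\hat g_t$ can have unbounded size, so Lemma 3 does not directly give an operator inequality. We obtain one by testing against a random coefficient.

Let $e$ be an independent standard Gaussian vector, and put $V:=\sum_je_jV_j$. Then
$$e^\top(\hat g_t-g_t)e=\langle V|\hat b_t-b_t|V\rangle .$$
We have $\|\mathbb EV^\top V\|\le|a_t|$. Wick's formula gives $\|\mathbb E(V^\top V)^2\|\le3|a_t|^2$, the crossing term being bounded by Cauchy–Schwarz.

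Let $V^K$ be $V$ multiplied on the right by the spectral projection of $V^\top V$ on $[0,K]$. Then $\|V^K\|^2\le K$ and
$$\|\mathbb E(V-V^K)^\top(V-V^K)\|\le c/K.$$
For any matrix $U$ depending only on $e$,
$$\mathbb E\langle U|\hat b_t+b_t|U\rangle\le c(1+\varepsilon_t)\|\mathbb EU^\top U\|.$$
Cauchy–Schwarz, and Lemma 3 applied to $P=|V^K\rangle\langle V^K|$, therefore yield
$$\mathbb E\big(e^\top(\hat g_t-g_t)e\big)_+\le K\varepsilon_t+c(1+\varepsilon_t)K^{-1/2}\quad\text{for every }K\ge1.\tag{31}$$

Since $\hat g_t\succeq0$, the negative eigenvalues of $\hat g_t-g_t$ have total modulus at most $\operatorname{Tr}g_t\le c$. Suppose its largest eigenvalue exceeds $\delta$. Diagonalizing, and applying Jensen's inequality to the other coordinates of $e$, we get
$$\mathbb E_e\big(e^\top(\hat g_t-g_t)e\big)_+\ge\mathbb E(\delta e_1^2-c)_+>0 .$$
This lower bound does not depend on $N$. Comparison with (31) gives $\mathbb P(\hat g_t\not\preceq g_t+\delta)\le\varepsilon_t$. By (25) and Markov's inequality,
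$$\mathbb P(\kappa_t=0)\le\varepsilon_t.\tag{32}$$

### Step 6. Closing with the sum rule

*Proof of Theorem 1.* Put $E:=\sum_tE_t=H_T-H$. We have $1-\kappa_t\le3\eta+1\{\kappa_t=0\}$. By (32), Lemma 1(b) and (A3),
$$\mathbb E\operatorname{Tr}E\le(c\eta+o(1))N.\tag{33}$$
Comparing $\operatorname{Tr}G_TH_T=N'$ with (22) gives
$$\operatorname{Tr}Z(M-G_T)=\sum_t\Big(\frac1T\operatorname{Tr}\big[G_TA_t(x_tx_t^\top)\big]-\langle A_t,h_t\rangle\Big)+\operatorname{Tr}G_TE .$$
The positive part of the sum has mean $o(N)$. Indeed, Lemma 2 replaces $G_T$ by $G_t$ in each term, Lemma 3 replaces the result by $\langle A_t,h_t^{\sigma_t}\rangle$, and (17) averages over the $\sigma_t$. Hence
$$\mathbb E\big(\operatorname{Tr}Z(M-G_T)\big)_+\le(c\eta+o(1))N .$$

Let $0\preceq D\preceq Z$. By Lemma 2 with $s=0$, the positive parts of $\operatorname{Tr}D(G_T-M)$ and $\operatorname{Tr}(Z-D)(G_T-M)$ have mean $o(N)$. Since
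$$\operatorname{Tr}D(M-G_T)=\operatorname{Tr}Z(M-G_T)+\operatorname{Tr}(Z-D)(G_T-M),$$
we obtain $\mathbb E|\tau[D(G_T-M)]|\le c\eta+o(1)$, uniformly in $D$. Only the symmetric part of a general $D$ matters, so by linearity this extends to $\|D\|\le1$. Finally, $\|H^{-1}-G_T\|_1\le L^2\operatorname{Tr}E$. Using (33) and letting $\eta\to0$ completes the proof. ∎

*Proof of the Corollary.* Put $R:=\sum_jR_j=\sum_{k\ge0}\Lambda^{\circ k}$. Equations (8) and (6) define a continuous self-map of the compact convex set
$$\{(\varphi,h):\ 0\preceq\varphi\preceq A\circ R,\ \ 0\preceq h\preceq L\,I\otimes R(\Omega)/T\}.$$
A solution exists by Brouwer's theorem. Since $\Lambda^{\circ k}\to0$, every positive solution has $a\preceq A\circ R$ and $b\preceq M\otimes R(\Omega)/T$. It therefore satisfies (20) and (21). As in Step 2, $\operatorname{Tr}ZM+T\langle A,h\rangle=N'$.

Put $A_t':=A+\sum_{j>T-t}\varphi\circ\Lambda_j$. Then $|A_t'|\le c$ and $|A_t'-A|\le\varepsilon_t$. With the weights $A_t'$, the constant solution satisfies the first and third lines of (7) exactly, the second line with $\succeq$ in place of $=$, and (22) up to $o(N)$. Steps 3–6 use the second line only through the inequality (30), so they apply unchanged. Replacing $A_t'$ by $A$ changes $H$ by $o(N)$ in mean trace norm. ∎

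### Step 7. Differentiating the equation

*Proof of Theorem 2.* Take $N'=2N$ and
$$A_t(X)=\begin{pmatrix}w_tX&0\\0&\tilde w_tX\end{pmatrix},\qquad Z_\epsilon=-\begin{pmatrix}z&\epsilon\\\epsilon&\tilde z\end{pmatrix}.$$
The upper right block of $H^{-1}$ has normalized trace $\epsilon\,\psi(z,\tilde z)+O(\epsilon^2)$, with a deterministic constant independent of $N$.

We need the same expansion for $M(\epsilon)$. Let $\epsilon$ be complex, with $|\epsilon|<\frac12\min(|z|,|\tilde z|)$. If $\operatorname{Re}a\succeq0$ and $\operatorname{Re}b\succ0$, the expressions (6) are well defined and have positive real parts. So the iterates of $\mathcal T$ from a fixed real starting point are analytic in $\epsilon$, and the associated matrices $M$ have norm at most $\|(\operatorname{Re}Z_\epsilon)^{-1}\|$. They converge for real $\epsilon$. By Vitali's theorem $M(\epsilon)$ is analytic on the disc, and bounded there uniformly in $N$. Cauchy's estimate gives
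$$M(\epsilon)=M(0)+\epsilon M'(0)+O(\epsilon^2),$$
uniformly in $N$.

At $\epsilon=0$ the solution is block diagonal, and its blocks are the two single-window solutions. By Step 2, the derivative of $\mathcal T$ at the fixed point is a strict contraction for the norm $\inf\{k:-kb_t\preceq X_t\preceq kb_t\ \forall t\}$. So the solution is differentiable in $\epsilon$, and the linearized system has a unique solution. The differentials of (6) are
$$d\varphi^\sigma=\sigma F\,da\,F^\top-\varphi^\sigma db\,\varphi^\sigma,\qquad dh^\sigma=\sigma F^\top db\,F-h^\sigma da\,h^\sigma .$$
Hence the upper right block of the linearized system decouples from the diagonal blocks, and is exactly (9), with $\Pi=M'(0)_{12}$. Theorem 1 now gives
$$\limsup_N\mathbb E|\psi-\tau[\Pi]|=O(\epsilon)$$
for every small $\epsilon>0$, which proves (10). ∎

### Step 8. Proving the coherence criterion

Let $\sigma\equiv1$ and $\bar C_t=C$. We take one or two windows, as in Step 7, and $Z=x+Z_1$ with $\|Z_1\|\le1$ and $x$ large. Constants do not depend on $x$ unless written $c_x$. Resumming (7) with the responses $R_{st}$ gives the exact identities
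$$\begin{aligned}M^{-1}&=Z+\frac1T\sum_t\big[A_t-(a_t-\varphi_t)\big](C),\\ \bar a_t-a_t&=\sum_{u>t}(a_u-\varphi_u)\circ R_{tu},\\ \bar b-b_t&=\sum_{s<t}R_{st}[b_s-h_s],\qquad\bar b:=\frac1TM\otimes C .\end{aligned}\tag{34}$$
Since $M\preceq2/x$, we have $\operatorname{Tr}g_t\le c/x$. Omitting the index $t$, it follows that
$$0\preceq a-\varphi\preceq\frac cx\,a,\qquad0\preceq aba-(a-\varphi)\preceq\frac c{x^2}\,a,\qquad0\preceq b-h=b\varphi b\preceq\frac cx\,b.\tag{35}$$

Put $R_t^+:=\sum_{u>t}R_{tu}$ and $\nu_t:=\|R_t^+\|_{\mathcal H}/N$. We have
$$R_t^+=\sum_{v\ge t}\Big(\sum_{u>v}\Lambda_{vu}\Big)\circ R_{tv},$$
and $\|P\circ R\|_{\mathcal H}\le\|P\|_{\mathcal H}|R|$ for CP maps. Therefore
$$\chi_N\le\frac1T\sum_t\nu_t\le L\chi_N.\tag{36}$$

*(2) implies (1).* Take $A_t=\mathrm{id}$ and $Z=x$. By (34) and (35),
$$|\bar a_t-a_t|\le c/x,\qquad\|Tb_t-I\otimes C/x\|_{\mathcal H}\le c/x^2.$$
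For CP maps $P,P'$ and any operator $X$ on $\mathcal H$, expanding in coefficients gives
$$\|(PXP')(C)\|\le N\|X\|_{\mathcal H}\|C\|\,|P|\,|P'|.$$
So the first line of (34) becomes, uniformly in $N$,
$$M^{-1}=x+C-\frac\Xi x+O(x^{-2}),\qquad\Xi:=\frac N{T^2}\sum_t\sum_{j,l}\tau[U_j^\top U_lC]\,U_jCU_l^\top,$$
where the $U_j=U_{t,j}$ are the coefficients of $\bar a_t=\mathrm{id}+R_t^+$.

Let $M_0$ and $\Xi_0=(N/T)\tau[C]\,C$ be the same objects without feedback. The trace $\tau[\Xi]$ involves the sum of the squared entries of the Gram matrix $(\tau[U_j^\top U_lC])_{jl}$. The entry belonging to $\mathrm{id}$ produces $\tau[\Xi_0]$. The block belonging to $R_t^+$ has norm at least $\nu_t/L$. By (36), $\tau[\Xi-\Xi_0]\ge\chi_N^2/c$, and so
$$\tau[M]-\tau[M_0]\ge\frac{\chi_N^2}{c\,x^3}-\frac c{x^4}.$$
If $\chi_N$ stays bounded below along a subsequence, the right side stays positive for a fixed large $x$. By Theorem 1, statement (2) then fails.

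*(1) implies (3).* By (36), $\nu_t\le\varepsilon_t$. Write $\Phi(a,b):=a(1+ba)^{-1}$. Let $\iota(X)$ be the block diagonal matrix with one copy of $X$ for each window. Then
$$0\preceq a_t-A_t\preceq L\,\iota\circ R_t^+.$$
Put $Y:=b_t^{1/2}a_tb_t^{1/2}$ and $Y_0:=b_t^{1/2}A_tb_t^{1/2}$. These positive operators have bounded trace, and $\|Y-Y_0\|_{\mathcal H}\le c\nu_t$. Hence $\|Y-Y_0\|_F\le c\sqrt{\nu_t}$. Now
$$a_t-\varphi_t=b_t^{-1/2}\,Y(1+Y)^{-1}Y\,b_t^{-1/2},$$
and the same formula with $Y_0$ gives $A_t-\Phi(A_t,b_t)$. Since $\|b_t^{-1}\|_{\mathcal H}\le c_xT$, the two operators differ by at most $c_xN\sqrt{\nu_t}$ in trace norm. So do their values at $C$.

Next, $\Phi(A_t,b_t)(C)$ depends on $b_t$ only through its matrix elements between the one or two coefficients of $\iota$, and in a Lipschitz way. These are close to those of $\bar b$ on average. Indeed $\bar b-b_t\succeq0$, and by (34)
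$$\sum_t\langle\iota,\bar b-b_t\rangle=\sum_s\langle\iota\circ R_s^+,b_s\varphi_sb_s\rangle\le c\sum_s\nu_s=o(T).$$
The first line of (34) can therefore be written
$$M^{-1}=Z'+\frac1T\sum_t\Phi(A_t,\bar b)(C),\qquad\|Z'-Z\|_1=o(N),\quad\|Z'-Z\|\le c/x .$$

This is exactly (7) for independent observations of covariance $C$, with $Z'$ in place of $Z$. Apply Theorem 1 to both models. For independent observations, replacing $Z'$ by $Z$ changes $H^{-1}$ by $o(N)$ in trace norm. So the two models give the same $\tau[DH^{-1}]$ at $Z$, up to $o(1)$.

Taking $Z=Z_\epsilon$ and letting $\epsilon\to0$, as in Step 7, proves (3) for $z,\tilde z$ in an interval around $-x$. The differences between the two models are analytic and locally uniformly bounded for $z,\tilde z\notin[0,\infty)$. Vitali's theorem, applied along almost surely convergent subsequences, extends the conclusion to all $z,\tilde z<0$.

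Finally, (3) implies (2) trivially. This proves Theorem 3. ∎
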